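# On the Exact Tail Condition for the Weights in the Weighted Bootstrap of $L_p$ Norms of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Mojirsheibani (2015) proved a weighted bootstrap central limit theorem for the $L_p$ norms of kernel density estimators, using weights with a moment generating function. We find the condition on i.i.d. weights of variance one that is necessary and sufficient for this theorem, unconditionally or given the data. We assume a nonnegative bounded kernel of compact support, a density of bounded variation (with a tail condition if $p<2$), $h_n\to0$ and $nh_n^{3/2}\to\infty$. Necessity for $p>2$ also uses a regularity condition on $h_n$. The theorem holds for all $p$ and all the bandwidths allowed by those authors if and only if the weights have every moment of order less than three. For power bandwidths the critical tail index is discontinuous at $p=2$. For power tails of index $q$ below the critical one, the bootstrap distribution function tends to the constant $1$, $2/q$ or $0$, according as $p<2$, $p=2$ or $p>2$.

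**Keywords** Kernel, Density, CLT, Weighted bootstrap, Heavy tails, Stable law.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the real line. For a kernel $K$ and a bandwidth $h_n$, consider the Parzen–Rosenblatt estimator and its $L_p$ error,
$$f_n(x)=(nh_n)^{-1}\sum_{i=1}^nK((x-X_i)/h_n),\qquad I_n(p)=\int|f_n(x)-f(x)|^pf(x)\,dx,\quad 1\le p<\infty .$$
Asymptotic normality of such statistics is due to Bickel and Rosenblatt (1973) for $p=2$ and to Csörgő and Horváth (1988) for general $p$. The convergence is slow, and Mojirsheibani (2007) proposed Efron's bootstrap as an alternative. Liu and Mojirsheibani (2015) replaced resampling by independent random weights. They proved an unconditional bootstrap central limit theorem (CLT) for weights with a moment generating function.

We determine how far this assumption on the weights can be relaxed. Finite variance is not enough, for two separate reasons. A single large weight can contribute as much to the $L_p$ statistic as its whole Gaussian fluctuation, and this destroys the normal shape. Also, many moderately large weights together move the center of the bootstrap distribution. They move it down if $p<2$ and up if $p>2$, and this second effect is absent if $p=2$. Section 2 gives the exact conditions and describes what happens when they fail. Section 3 has examples, and Section 4 has the proofs.

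## 2 Main results

For the mean and the empirical process, the weighted bootstrap needs two moments of the weights or slightly more; see Mason and Newton (1992) and Præstgaard and Wellner (1993). For Euclidean norms in growing dimension, Fang and Koike (2020) and Zhilova (2020) work with four moments. Han and Wellner (2019) show, in least squares regression, that the moments required of multipliers depend on the complexity of the problem. For $L_p$ norms of density estimators, both Liu and Mojirsheibani (2015) and the two-sample extension of Mojirsheibani and Pouliot (2017) rely on the strong approximation of Horváth et al. (2000), which uses exponential moments. We know of no earlier necessary condition on the weights for these statistics.

We use the following conditions.

**Condition ($\mathcal K'$)** $K$ is a bounded probability density with compact support.

**Condition ($\mathcal F'$)** $f$ is of bounded variation. If $p<2$, then also $\int\sup_{|y|\le1}f^{p/2}(x+y)\,dx<\infty$.

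**Condition ($\mathcal H$)** $h_n\to0$ and $nh_n^{3/2}\to\infty$.

**Condition ($\mathcal R$)** There are $C,\delta>0$ such that $h_k\le C(n/k)^\delta h_n$ for all $k\ge n$.

Apart from $K\ge0$, which makes the powers of $f_n$ below well defined, the first three conditions follow from those of Liu and Mojirsheibani (2015, Theorem 2). Condition ($\mathcal R$) holds for every regularly varying sequence of negative index.

Let $\epsilon_1,\epsilon_2,\dots$ be i.i.d. with variance 1 and independent of the data. Put $\xi_i=\epsilon_i-E\epsilon_1$, $\xi=\xi_1$, $\bar\epsilon=n^{-1}\sum_{i\le n}\epsilon_i$, and
$$f^{(w)}_{nn}(x)=(nh_n)^{-1}\sum_{i=1}^n(1+\epsilon_i-\bar\epsilon)K((x-X_i)/h_n),\qquad I^{(w)}_{nn}(p)=\int|f^{(w)}_{nn}-f_n|^pf_n .$$
Let $N$ and $N_y$ be jointly normal standard variables with correlation $r(y)=\int K(s)K(s+y)\,ds/\int K^2$, and let $\sigma_1^2=\int\mathrm{Cov}(|N|^p,|N_y|^p)\,dy>0$. Define
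$$m=E|N|^p\Big(\int K^2\Big)^{p/2}\int f^{(p+2)/2},\qquad \sigma^2=\sigma_1^2\Big(\int K^2\Big)^p\int f^{p+2},$$
and let $\hat m,\hat\sigma^2$ be the same expressions with $f_n$ in place of $f$. The normalized statistics are
$$Z_n=\frac{(nh_n)^{p/2}I_n(p)-m}{\sigma\sqrt{h_n}},\qquad Z_n^*=\frac{(nh_n)^{p/2}I^{(w)}_{nn}(p)-\hat m}{\hat\sigma\sqrt{h_n}} .$$
We recall the result to be improved. It is not used in our proofs.

**Theorem 1** [Liu and Mojirsheibani (2015).] *Suppose that $K$ and $f$ satisfy the regularity conditions of that paper and that $\epsilon_1$ has a moment generating function near zero. If $nh_n^3/\log\log n\to\infty$ and $nh_n^4\to0$, then $Z_n^*\to^dN(0,1)$ for $1\le p<\infty$.*

Write $P^*$ and $E^*$ for probability and expectation given the data. A sequence converges *conditionally* if its law under $P^*$ converges weakly in probability. Put
$$\lambda_n=nh_n,\qquad b_n=\lambda_n^{1/2}h_n^{-1/(2p)},\qquad L(t)=E\big[\xi^2\min(1,\xi^2/t^2)\big],$$
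$$\Lambda_n(p)=\begin{cases}h_n^{-1/2}L(\sqrt{\lambda_n}),&1\le p<2,\\[2pt] h_n^{-1/2}L(b_n),&p=2,\\[2pt] h_n^{-1/2}L(\sqrt{\lambda_n})+nE\big[\min(1,|\xi/b_n|^p);\,|\xi|>\sqrt{\lambda_n}\big],&p>2.\end{cases}$$

**Theorem 2** *Suppose that ($\mathcal K'$), ($\mathcal F'$) and ($\mathcal H$) hold. If $\Lambda_n(p)\to0$, then $Z_n^*$ converges conditionally, and hence unconditionally, to $N(0,1)$. Conversely, suppose that $Z_n^*\to^dN(0,1)$ unconditionally and, if $p>2$, that ($\mathcal R$) holds. Then $\Lambda_n(p)\to0$.*

The next result shows exactly how much can be gained by changing the centering $\hat m$.

**Theorem 3** *Suppose that ($\mathcal K'$), ($\mathcal F'$) and ($\mathcal H$) hold. There are functions $c_n$ of the data with $Z_n^*-c_n\to^dN(0,1)$ if and only if*
$$V_n:=nE\big[\min(1,|\xi/b_n|^{2p});\,|\xi|>\sqrt{\lambda_n}\big]\to0 .$$
*The same condition is necessary and sufficient for conditional convergence.*

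These conditions become explicit for $h_n=n^{-\gamma}$. Define
$$q_p=\frac{2p}{p(1-\gamma)+\gamma},\qquad \bar q=\frac{2-\gamma}{1-\gamma},\qquad q^*(p)=\begin{cases}q_2=4/(2-\gamma),&p=2,\\ \max(\bar q,q_p),&p\ne2.\end{cases}$$
The function $p\mapsto q_p$ increases from $2$ to $2/(1-\gamma)$. It satisfies $p<q_p<\bar q$ for $p<\bar q$, and $\bar q<q_p<p$ for $p>\bar q$. Since $\bar q>2$, the value $q^*(2)$ lies strictly below the values of $q^*$ on either side of $p=2$.

**Corollary 1** *Assume ($\mathcal K'$) and ($\mathcal F'$), and let $h_n=n^{-\gamma}$ with $0<\gamma<2/3$.*

*(i) For $p\ne\bar q$, $Z_n^*\to^dN(0,1)$ if and only if $t^{q^*(p)}P(|\xi|>t)\to0$ as $t\to\infty$.*

*(ii) For $p=\bar q$, $Z_n^*\to^dN(0,1)$ if and only if $E[|\xi|^p;\,t<|\xi|\le t^2]\to0$.*

*(iii) $V_n\to0$ if and only if $t^{q_p}P(|\xi|>t)\to0$.*

**Corollary 2** *Assume ($\mathcal K'$), and ($\mathcal F'$) with $p=1$. Then $Z_n^*\to^dN(0,1)$ for every $p\in[1,\infty)$ and every bandwidth sequence allowed in Theorem 1 if and only if $E|\epsilon_1|^q<\infty$ for all $0<q<3$.*

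The strong approximation argument behind Theorem 1 cannot reach these thresholds. It needs a Brownian bridge within $o_p(h_n)$ of the weighted empirical process. If the weights have tail index $q$, that process has a jump of order $n^{1/q-1/2}$. The argument therefore needs $q>2/(1-2\gamma)$, a bound that lies between 4 and 6 in the range of Theorem 1.

Our last result describes the failure. For $0<\alpha<2$, let $S_\alpha$ be a stable variable, strictly stable if $\alpha\neq1$, with Lévy measure
$$\Big(\sigma^{-1}\int K^p\Big)^{\alpha}\Big(\int f^{1+\alpha}\Big)\,\alpha x^{-\alpha-1}dx,\qquad x>0 .$$

**Theorem 4** *Assume the conditions of Corollary 1, and let $P(|\xi|>t)\sim\kappa t^{-q}$ with $\kappa>0$ and $q>2$. Put $\alpha=q/p$ and $d_n=(\kappa n)^{p/q}b_n^{-p}$.*

*(i) If $q<q_p$, then $(Z_n^*-c_n)/d_n$ converges conditionally to $S_\alpha$ for suitable functions $c_n$ of the data. One can take $c_n=0$ if $p=2$ or $p>q$.*

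*(ii) If $q=q_p$, then for suitable $c_n$, $Z_n^*-c_n$ converges conditionally to $N+\kappa^{1/\alpha}S_\alpha$, with independent terms.*

*(iii) If $q<q^*(p)$, then for every real $x$,*
$$P^*(Z_n^*\le x)\to^p\begin{cases}1,&1\le p<2,\\ 2/q,&p=2,\\ 0,&p>2.\end{cases}$$

## 3 Examples

Take the normal mixture $f$ and the truncated Gaussian kernel used in the simulations of Liu and Mojirsheibani (2015), and let $h_n=n^{-3/10}$. Then $Z_n\to^dN(0,1)$ by Csörgő and Horváth (1988). The thresholds are as follows.

| $p$ | 1 | 1.5 | 2 | 2.2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $q^*(p)$ (centering $\hat m$) | 2.429 | 2.429 | 2.353 | 2.429 | 2.5 | 2.581 | 2.857 |
| $q_p$ (free centering) | 2 | 2.222 | 2.353 | 2.391 | 2.5 | 2.581 | 2.857 |

Those simulations judge the bootstrap by how close $W_n=P^*(Z_n^*\le Z_n)$ is to uniform. The corresponding 5% goodness-of-fit test rejects when $W_n>0.95$. Since $Z_n$ is tight, the limits in Theorem 4(iii) are also the limits of $W_n$. We use standardized Student weights with $q$ degrees of freedom, which have tail index $q$.

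**Example 1.** For $q=3$, $W_n$ is asymptotically uniform for every $p$, although the third absolute moment of the weights is infinite.

**Example 2.** For $q=2.4$, the bootstrap is valid for $p=2$ and for no other $p$. The size of the test tends to $1$ for every $p<2$, to $0.05$ for $p=2$, and to $0$ for every $p>2$.

Dividing the weights by their sample standard deviation does not restore the CLT here. Indeed, $\Lambda_n(2)\to0$, so truncation of $\xi_i^2$ at $n\sqrt{h_n}$ and Chebyshev's inequality show that the sample variance is $1+o_p(\sqrt{h_n})$. If the rescaled statistic were tight, it would differ from $Z_n^*$ by $o_p(1)$.

**Example 3.** Let $p=2$. For $q=2.2$ we get $W_n\to^p10/11$, and the size tends to $0$. For $q=2.1$ we get $W_n\to^p20/21>0.95$, and the size tends to $1$.

## 4 Proofs

We drop the index $n$ from $h,\lambda,b$. We take the support of $K$ in $[-1,1]$, since another interval changes only the constants. The symbols $o_p$ and $O_p$ refer to the joint law of data and weights.

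We use Rosenthal's inequalities, the classical criteria for convergence of sums of independent infinitesimal variables, and Esseen's inequality
$$\sup_xP(x\le S\le x+1/T)\le CT^{-1}\int_{-T}^T|Ee^{itS}|\,dt;$$
see Petrov (1995). We also use the following consequence of Chen and Shao (2004). A sum of centered 2-dependent variables whose variance has a positive limit is asymptotically normal if the sum of the third absolute moments tends to zero.

Let $\tilde f_n$ be the kernel estimator with kernel $K^2/\int K^2$, and put
$$K_i(x)=K\Big(\frac{x-X_i}h\Big),\qquad v=\frac1\lambda\sum_iK_i^2=\tilde f_n\int K^2,\qquad w_i=\frac1h\int K_i^pf_n .$$
An index $i$ is *near* $x$ if $|X_i-x|\le h$. We begin with four lemmas.

**Lemma 1** *Assume ($\mathcal K'$), ($\mathcal F'$) and ($\mathcal H$).*

*(i) With probability tending to one, at most $C\lambda$ indices are near any point. On this event $f_n$, $v$ and the $w_i$ are bounded by a constant.*

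*(ii) In probability, $f_n\to f$ and $\tilde f_n\to f$ in $L_1$, $\hat m\to m$, $\hat\sigma\to\sigma$, and $n^{-1}\sum_i|w_i-f(X_i)\int K^p|\to0$. If $p<2$, then $\int v^{p/2}=O_p(1)$.*

*(iii) Both $E|N|^p\int v^{p/2}f_n-\hat m$ and $\int_{\{\tilde f_n<f_n/2\}}f_n^{1+p/2}$ are $O_p(h+1/\lambda)=o_p(\sqrt h)$.*

*Proof.* (i) Let $\pi_k=P(kh\le X_1<(k+1)h)$ and $j=\lceil2e\lambda\sup f\rceil$. The $k$th interval holds $j$ or more observations with probability at most $(en\pi_k/j)^j\le en\pi_k2^{1-j}$. Sum over $k$, and note that $\lambda\ge n^{1/3}$ for large $n$.

(ii) Both estimators converge in mean square at each continuity point of $f$, so Scheffé's argument gives $L_1$ convergence. With (i), this gives the limits of $\hat m$ and $\hat\sigma$. Conditioning on $X_1$ shows that $E|f_n(X_1+hy)-f(X_1)|\to0$ boundedly in $y$, which gives the claim about the $w_i$. The last claim follows from Jensen's inequality and ($\mathcal F'$).

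(iii) Put
$$\delta_1=|Ef_n-f|+|E\tilde f_n-f|,\qquad \delta_2=|f_n-Ef_n|+|\tilde f_n-E\tilde f_n|,$$
and let $\delta=\delta_1+\delta_2$ and $R=\delta^2(f+\delta)^{p/2-1}$, with $R=0$ where $\delta=0$. We have $\delta_1\le C$ and $E\delta_2^2\le C\lambda^{-1}Ef_n$, and bounded variation gives $\int\delta_1=O(h)$. For $p\ge2$, $R\le C\delta^2$ on the event in (i). For $p<2$,
$$R\le2\delta_1^{1+p/2}+2\delta_2^2(Ef_n)^{p/2-1},$$
where the last term is zero if $Ef_n=0$. In both cases $\int R=O_p(h+1/\lambda)$.

Next,
$$\big|\tilde f_n^{p/2}f_n-f_n^{1+p/2}-\tfrac p2f^{p/2}(\tilde f_n-f_n)\big|\le CR .$$
This follows from Taylor's formula if $\delta\le f/2$, and by bounding each term otherwise. The variable $\int f^{p/2}(\tilde f_n-f_n)$ has mean $O(h)$ and variance $O(1/n)$, and $n^{-1/2}\le h+1/\lambda$. This proves the first claim. Where $\tilde f_n<f_n/2$ we have $f_n\le2\delta$ and $f\le3\delta$, so $f_n^{1+p/2}\le CR$. $\square$

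All conditional estimates below are made on the event in Lemma 1(i).

The next lemma is the source of the discontinuity at $p=2$. It is a weighted-sum version of the bounds on convergence of moments studied by von Bahr (1965) and Hall (1982), and its proof uses Bergström's iteration of Lindeberg's replacement argument. Put $\bar p=\max(p,2)$, and let $\Psi(x)=x^4$ for $|x|\le1$ and $\Psi(x)=|x|^{\bar p}$ for $|x|>1$.

**Lemma 2** *Let $p\ge1$, $p\ne2$. Let $\mathcal C$ be a family of laws with mean 0, variance 1, finite $p$th moments and uniformly integrable squares. Let $\zeta_i$ be i.i.d. with law in $\mathcal C$, and let $\sum_{i\le n}a_i^2=1$. Put $S=\sum a_i\zeta_i$, $\rho=\max a_i^2$ and $B=\sum E\Psi(a_i\zeta_i)$. Then*
$$cB-C\rho\le\mathrm{sgn}(p-2)\,\big(E|S|^p-E|N|^p\big)\le C(B+\rho),$$
*where $c,C>0$ depend only on $p$ and $\mathcal C$.*

*Proof.* If $\rho$ exceeds a fixed constant, the claim follows for $p<2$ from $B\le1$ and $E|S|^p\le1$, and for $p>2$ from the two-sided Rosenthal inequality. So we may assume that $\rho$ is small.

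*Step 1: smoothing.* A *hybrid* is a sum obtained from $S$ by deleting at most two terms and replacing any of the other $\zeta_i$ by independent standard normal variables. By uniform integrability, there is $t_0>0$ with $|Ee^{it\zeta_1}|\le e^{-t^2/4}$ for $|t|\le t_0$. Put $T=t_0\rho^{-1/2}\ge1$. Every hybrid $S'$ satisfies
$$|Ee^{itS'}|\le e^{-t^2/8}\quad(|t|\le T),\qquad E|S'|^{\bar p}\le C(1+B).\tag{1}$$

Let $F(x)=|x|^p$. Let $H$ be an even Schwartz function whose Fourier transform is 1 near zero and vanishes outside $[-1,1]$, and put $F_T=F*(TH(T\cdot))$. All moments of $H$ of positive order vanish, and $F^{(j)}(x)=O(|x|^{p-j})$ at infinity. Taylor's formula therefore gives $|F*H-F|\le C(1+|x|)^{-2}$. By homogeneity,
$$|F_T(x)-F(x)|\le CT^{-p}(1+T|x|)^{-2}.\tag{2}$$
By (1), (2) and Esseen's inequality, $E|(F_T-F)(S')|\le CT^{-p-1}\le C\rho$.

The function $g(x)=EF_T(x+S')$ satisfies
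$$|g^{(j)}(x)|\le C(1+B+|x|^{\bar p}),\qquad 0\le j\le6.\tag{3}$$
To see this, write $F$ as a compactly supported continuous function plus a smooth function whose derivatives are all $O(1+|x|^p)$. For the first part use Fourier inversion and the first bound in (1). For the second, differentiate under the integrals and use the second bound.

*Step 2: replacement.* Define the commuting operators
$$\mathsf P_ig(x)=Eg(x+a_i\zeta_i),\qquad \mathsf Q_ig(x)=Eg(x+a_iN),\qquad \mathsf D_i=\mathsf P_i-\mathsf Q_i .$$
Telescoping twice gives
$$\prod_i\mathsf P_i=\prod_i\mathsf Q_i+\sum_i\mathsf D_i\prod_{l\ne i}\mathsf Q_l+\sum_{i<j}\mathsf D_i\mathsf D_j\prod_{l<i}\mathsf P_l\prod_{l>i,\,l\ne j}\mathsf Q_l .\tag{4}$$
Put $B_i=E\Psi(a_i\zeta_i)$, $\ell_i=E\min(|a_i\zeta_i|^3,|a_i\zeta_i|^2)+|a_i|^3$ and $\ell=\sum\ell_i\le2$. Suppose that $g$ and its first three derivatives are bounded by $A+A'|x|^{\bar p}$, with $A\ge A'$. The operator $\mathsf D_i$ annihilates quadratic polynomials. Subtracting the second order Taylor polynomial at $x$, and separating increments smaller and larger than 1, we get
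$$|\mathsf D_ig(x)|\le C\ell_i(A+A'|x|^{\bar p})+CA'B_i .\tag{5}$$

Apply (4) to $F_T$ at $x=0$. By (3) and two applications of (5), the $(i,j)$ term of the last sum is at most
$$C\{\ell_i\ell_j(1+B)+\ell_iB_j+\ell_jB_i\}$$
in absolute value. That sum is therefore $O(\ell^2+\ell B)$.

Let $g_0(x)=E|x+N|^p$ and $\psi(x)=g_0(x)-g_0(0)-g_0''(0)x^2/2$. By (2) and the heat equation, $\prod_{l\neq i}\mathsf Q_lF_T-g_0$ and its first three derivatives are bounded by $C\rho(1+|x|^{\bar p})$. Also $\mathsf D_ig_0(0)=E\psi(a_i\zeta_i)+O(a_i^4)$. Using (5) again, we obtain
$$E|S|^p-E|N|^p=\sum_iE\psi(a_i\zeta_i)+O(\rho+\rho B+\ell^2+\ell B).\tag{6}$$

*Step 3: the sign.* We have $g_0''(x)=p(p-1)E|x+N|^{p-2}$ for $p>1$, while for $p=1$, $g_0''$ is twice the normal density. So $g_0''$ is strictly increasing in $|x|$ for $p>2$ and strictly decreasing for $p<2$. Hence $\psi(x)$ has the sign of $p-2$ for $x\neq0$. At zero, $\psi(x)\sim p(p-2)E|N|^px^4/24$. At infinity, $|\psi(x)|\asymp|x|^{\bar p}$. Thus $c\Psi\le\mathrm{sgn}(p-2)\psi\le C\Psi$.

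Given $\eta>0$, choose $M$ with $E[\zeta_1^2;|\zeta_1|>M]\le\eta$ throughout $\mathcal C$. Splitting at $|\zeta_i|=M$ and using the Cauchy–Schwarz inequality gives
$$\ell\le(M+1)\sqrt\rho+\sqrt{\eta\min(B,1)} .$$
Take $\eta$ small and then $\rho$ small. The remainder in (6) is then at most $cB/2+C\rho$, and the lemma follows. $\square$

For a truncation level $u\in[\sqrt\lambda,\infty)$, which may depend on $n$, define
$$\mathcal E_u=\{\max_{i\le n}|\xi_i|\le u\},\qquad \xi_i^u=\xi_iI\{|\xi_i|\le u\},\qquad \mu=E\xi_1^u,$$
$$Y=\lambda^{-1/2}\sum_i(\xi_i^u-\mu)K_i,\qquad D_n=h^{-1/2}\Big(E^*\!\int|Y|^pf_n-\hat m\Big),$$
$$\chi_i=|\xi_i/b|^pI\{\sqrt\lambda<|\xi_i|\le u\},\qquad U_n=\sum_iw_i(\chi_i-E\chi_i),\qquad s_n^2=1+nE\chi_1^2 .$$
Let $\Gamma=\sqrt\lambda(f_{nn}^{(w)}-f_n)$, and let $\|\cdot\|$ be the norm of $L_p(f_n\,dx)$. Then $\hat\sigma Z_n^*=h^{-1/2}(\|\Gamma\|^p-\hat m)$.

**Lemma 3** *Under the conditions of Lemma 1, on $\mathcal E_u$ we have $\|\Gamma\|=O_p(s_n^{1/p})$ and*
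$$\hat\sigma Z_n^*=G_n+U_n+D_n+o_p(s_n).\tag{7}$$
*Here $G_n$ converges conditionally to $N(0,\sigma^2)$ and is independent of $U_n$ given the data.*

*Proof. Step 1: the Gaussian part.* Call $i$ *large* if $|\xi_i|>\sqrt\lambda$. Finite variance gives $\pi:=\lambda P(|\xi|>\sqrt\lambda)\to0$. Put $\xi_i^\circ=\xi_i$ if $i$ is not large. Otherwise let $\xi_i^\circ$ be a fresh draw from the law of $\xi$ given $|\xi|\le\sqrt\lambda$.

The $\xi_i^\circ$ are i.i.d. and independent of the positions and values of the large weights. Their squares are uniformly integrable, their variance tends to 1, and $\sqrt\lambda(|E\xi_1^\circ|+|\mu|)\to0$. Set
$$Y^\circ=\lambda^{-1/2}\sum_i(\xi_i^\circ-\mu)K_i,\qquad G_n=h^{-1/2}\int\big(|Y^\circ|^p-E^*|Y^\circ|^p\big)f_n .$$
By Rosenthal's inequality, each conditional moment of $Y^\circ(x)$ is bounded uniformly in $x$ and $n$. Let $x$ be a continuity point of $f$. For each $y$,
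$$\lambda^{-1}\sum_iK_i(x)K_i(x+hy)\to^pf(x)\,r(y)\int K^2 ,$$
and $v(x+hy)\to^pf(x)\int K^2$. By Lindeberg's theorem, $(Y^\circ(x),Y^\circ(x+hy))$ converges conditionally to $(f(x)\int K^2)^{1/2}(N,N_y)$. Therefore
$$\mathrm{Var}^*G_n=\int\!\!\int_{|y|\le2}\mathrm{Cov}^*\big(|Y^\circ(x)|^p,|Y^\circ(x+hy)|^p\big)f_n(x)f_n(x+hy)\,dy\,dx\to^p\sigma^2 .$$
The passage to the limit is justified because the integrand is at most $Cf_n(x)$ in absolute value and $f_n\to f$ in $L_1$.

Split the integral defining $G_n$ over the intervals $[kh,(k+1)h)$. The pieces are 2-dependent under $P^*$. Their third absolute moments sum to at most $Ch^{-3/2}\sum_k(\int_{kh}^{(k+1)h}f_n)^3\le C\sqrt h$. This proves the claims about $G_n$.

*Step 2: the large weights.* Let $z_i=\lambda^{-1/2}\xi_i^uI\{i\text{ large}\}$. Then $\chi_i=\sqrt h|z_i|^p$, $s_n^2=1+\lambda E|z_1|^{2p}$, and
$$Y=Y^\circ+\sum_{i\text{ large}}(z_i-\lambda^{-1/2}\xi_i^\circ)K_i .$$
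Put $\Delta=|Y|^p-|Y^\circ|^p-\sum_i|z_i|^pK_i^p$. Fix $x$, and define
$$R_i=1+\Big|\lambda^{-1/2}\sum_{j\ne i}(\xi_j^\circ-\mu)K_j(x)\Big|+\sum_{j\ne i,\ j\text{ large and near }x}(1+|z_j|).$$
This variable is independent of $\xi_i$. Rosenthal's inequalities give $E^*R_i^2\le C$, $E^*R_i^{2p}\le Cs_n^2$ and $E^*|Y(x)|^{2p}\le Cs_n^2$.

If no large index is near $x$, then $\Delta(x)=0$. If $i$ is large and near $x$, then $|Y(x)-z_iK_i(x)|$ and $|Y^\circ(x)|$ are at most $CR_i$, so $|\Delta(x)|\le C(|z_i|^{p-1}R_i+R_i^p)$. Summing over the near indices and using Hölder's inequality,
$$E^*\Delta^2(x)\le C\lambda E\big[|z_1|^{2p-2};\,1\text{ large}\big]+C\pi s_n^2\le C\pi^{1/p}s_n^2 .$$
Values of $\Delta$ at points more than $2h$ apart are conditionally independent. Hence $\mathrm{Var}^*\int\Delta f_n\le Ch\pi^{1/p}s_n^2$, and
$$h^{-1/2}(\|Y\|^p-\hat m)=G_n+U_n+D_n+o_p(s_n).\tag{8}$$

*Step 3: the mean of the weights.* On $\mathcal E_u$ we have $\Gamma=Y-t_n\sqrt hf_n$, where $t_n=n^{-1/2}\sum(\xi_i^u-\mu)=O_p(1)$. The bound on $\|\Gamma\|$ follows from $E^*\|Y\|^p\le Cs_n$.

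The function $A(t)=h^{-1/2}\|Y-t\sqrt hf_n\|^p$ is convex. With $F'(y)=p\,\mathrm{sgn}(y)|y|^{p-1}$, it has the subgradient
$$A'(t)=-\int F'(Y-t\sqrt hf_n)f_n^2 .$$
Thus $\sup_{|t|\le M}|A(t)-A(0)|\le M(|A'(M)|+|A'(-M)|)$. By (8), it remains to show that $A'(t)=o_p(s_n)$ for fixed $t$.

Since $P^*(Y(x)\ne Y^\circ(x))\le C\pi$, replacing $Y$ by $Y^\circ$ changes $A'(t)$ by $O_p(\pi^{1/2}s_n)$, by the Cauchy–Schwarz inequality. After this replacement the conditional variance is $O(h)$. The conditional mean tends to zero by Step 1, because $F'$ is odd and the Gaussian limit is nondegenerate where $f>0$. $\square$

**Lemma 4** *Put $\tau_u=E[\xi^2;|\xi|>u]$ and*
$$\beta_u=\lambda E\Psi(\xi_1^u/\sqrt\lambda)=\lambda^{-1}E[\xi^4;|\xi|\le\sqrt\lambda]+\sqrt h\,nE\chi_1 .$$
*Under the conditions of Lemma 1,*
$$D_n=h^{-1/2}\big\{-\theta_1\tau_u+\mathrm{sgn}(p-2)\,\theta_2\beta_u\big\}+o_p(1).$$
*Here $\mathrm{sgn}\,0=0$, and the positive variables $\theta_1,\theta_2$ and their reciprocals are $O_p(1)$, uniformly in $u$.*

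*Proof.* Let $\omega=\mathrm{Var}\,\xi_1^u=1-\tau_u-\mu^2$. Since $\mu^2\le\tau_u\to0$, we have $1-\omega^{p/2}\asymp\tau_u$. By Lemma 1(iii),
$$\sqrt hD_n=-(1-\omega^{p/2})\hat m+\int e f_n+o_p(\sqrt h),\qquad e:=E^*|Y|^p-E|N|^p(\omega v)^{p/2}.$$
For $p=2$ we have $e=0$, and the proof is complete.

Let $p\ne2$ and $v(x)>0$. Apply Lemma 2 with $\zeta_i=(\xi_i^u-\mu)/\sqrt\omega$ and $a_i=K_i/\sqrt{\lambda v}$, so that $\rho\le C/(\lambda v)$. Since $\Psi(x+y)\le C\Psi(x)+C\Psi(y)$, we may replace $B$ there by $B'=\sum E\Psi(a_i\xi_i^u)$. This gives
$$cv^{p/2}B'-Cv^{p/2-1}/\lambda\le\mathrm{sgn}(p-2)\,e\le Cv^{p/2}B'+Cv^{p/2-1}/\lambda .\tag{9}$$
The ratio $\Psi(y)/y^2$ is nondecreasing in $|y|$, and $\Psi(ty)\le t^{\max(4,p)}\Psi(y)$ for $t\ge1$. As $v\le C$, it follows that
$$v^{p/2}B'\le Cv^{p/2}\,\lambda v\,E\Psi\big(\xi_1^u/\sqrt{\lambda v}\big)\le Cv^{\min(p/2-1,\,0)}\beta_u .$$

Let $\mathcal S=\{f_n>0\}$ if $p>2$, and $\mathcal S=\{\tilde f_n\ge f_n/2>0\}$ if $p<2$. By Lemma 1, $\int_{\mathcal S}v^{\min(p/2-1,0)}f_n=O_p(1)$. For $p<2$ we have $|e|\le Cv^{p/2}$, so the complement of $\mathcal S$ contributes $o_p(\sqrt h)$ to $\int ef_n$, by Lemma 1(iii).

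By Lemma 1(ii), with probability tending to one $\mathcal S$ has a subset of $f_n$-measure at least $c$ on which $v\ge c$. At each of its points at least $c'\lambda$ of the $K_i$ exceed $c'$, because they are bounded and at most $C\lambda$ are nonzero. So $v^{p/2}B'\ge c''\beta_u$ on that subset. Integrating (9) over $\mathcal S$ and using $1/\lambda=o(\sqrt h)$ completes the proof. $\square$

### Proof of Theorem 3

For $u=b$ we have $V_n=nE\chi_1^2+nP(|\xi|>b)$. If $V_n\to0$, then $P(\mathcal E_b)\to1$, $s_n\to1$ and $U_n\to^p0$. Hence
$$\hat\sigma Z_n^*=G_n+D_n+o_p(1),\tag{10}$$
and conditional convergence holds with $c_n=D_n/\hat\sigma$.

Conversely, suppose that $Z_n^*-c_n\to^dN(0,1)$ unconditionally.

*Step 1.* We show that
$$\lim_{M\to\infty}\limsup_{n\to\infty}nP(|\xi|>Mb)=0.\tag{11}$$
For $p=1$ this follows from finite variance, since $b=\sqrt n$. Let $p>1$, and suppose that (11) fails. Taking quantiles, we find $\eta\in(0,1)$ and, along a subsequence, levels $u$ with
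$$u/b\to\infty,\qquad P(|\xi|>u)\le\eta/n\le P(|\xi|\ge u).$$

Choose an index $J$ uniformly at random, and replace $\xi_J$ by an independent draw $\xi'$ from the law of $\xi$ given $|\xi|\ge u$. The law of the new weight vector has density $\#\{i:|\xi_i|\ge u\}/(nP(|\xi|\ge u))$ with respect to the old one. This density has second moment at most $1+1/\eta$. By the Cauchy–Schwarz inequality, the new statistic $Z_n'$ is also tight after subtracting $c_n$. So $Z_n'-Z_n^*$ is tight.

Put $z=(\xi'-\xi_J)/\sqrt\lambda$. With probability tending to one, $|z|\ge u/(2\sqrt\lambda)$. The new process is $\Gamma_1+zK_J$, where $\Gamma_1=\Gamma-zhf_n$.

We work on $\mathcal E_u$, which has probability at least $1-\eta$. Since $s_n^2\le1+\pi(u/\sqrt\lambda)^{2p}$, Lemma 3 gives $\|\Gamma\|=o_p(|z|)$. As $p>1$,
$$\big|\|\Gamma_1\|^p-\|\Gamma\|^p\big|\le C|z|h(\|\Gamma\|+|z|h)^{p-1}=o_p(h|z|^p).$$
By Lemma 1(i), the average over $J$ of $\int_{|x-X_J|\le h}|\Gamma|^pf_n$ is at most $Ch\|\Gamma\|^p$. The same integral with $\Gamma_1$ in place of $\Gamma$ is therefore $o_p(h|z|^p)$. Using $|x+y|^p\ge2^{1-p}|y|^p-|x|^p$ on this interval, we get
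$$\hat\sigma(Z_n'-Z_n^*)\ge\sqrt h|z|^p\big(2^{1-p}w_J-o_p(1)\big).$$
By Lemma 1(ii), $1/w_J=O_p(1)$. Also $\sqrt h|z|^p\ge(u/2b)^p\to\infty$ with probability tending to one. This contradicts tightness and proves (11).

*Step 2.* Let $u=Mb$, with $M$ fixed and so large that $\liminf P(\mathcal E_u)>0$. Put $Q_n=U_n+D_n-\hat\sigma c_n$, and suppose that $s_n\to\infty$ along a subsequence. By (7), $Q_n=o_p(s_n)$ on $\mathcal E_u$.

On the other hand, the summands of $U_n$ are bounded, and $\mathrm{Var}\,\chi_1\sim E\chi_1^2$ because $P(\chi_1\ne0)\to0$. So $U_n/s_n$ converges conditionally to a nondegenerate normal law. Since $D_n-\hat\sigma c_n$ is a function of the data, $P(|Q_n|\le\varepsilon s_n)\le C\varepsilon+o(1)$ for each $\varepsilon>0$. This is a contradiction. Thus $s_n$ is bounded for every fixed $M$.

*Step 3.* Take $u=M_nb$, with $M_n\to\infty$ so slowly that the remainder in (7) is still $o_p(1)$. By (11), $nP(|\xi|>u)\to0$. Therefore $G_n+Q_n\to^dN(0,\sigma^2)$. By the conditional independence in Lemma 3,
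$$Ee^{it(G_n+Q_n)}=e^{-\sigma^2t^2/2}Ee^{itQ_n}+o(1),\tag{12}$$
so $Q_n\to^p0$.

Pass to subsequences along which the conditional law of $Q_n$ tends to the point mass at zero almost surely. The criterion for degenerate convergence gives
$$\sum_iP^*(w_i\chi_i>1)\to0,\qquad \sum_i\mathrm{Var}^*\big(w_i\chi_iI\{w_i\chi_i\le1\}\big)\to0 .$$
As $P(\chi_1\neq0)\to0$, this means $\sum_iE^*\min(1,w_i^2\chi_i^2)\to0$. By Lemma 1(ii), a positive fraction of the $w_i$ exceed a positive constant. Hence
$$V_n\le nE\min(1,\chi_1^2)+nP(|\xi|>u)\to0. \qquad\square$$

### Proof of Theorem 2

First, $V_n\le\Lambda_n(p)$. This is immediate for $p>2$. For $p=2$ it follows from $n/b^2=h^{-1/2}$. For $p<2$ it follows from $n|\xi/b|^p\le h^{-1/2}\xi^2$ on $\{|\xi|>\sqrt\lambda\}$.

Take $u=b$. By Theorem 3, (10) and the argument in (12), convergence of $Z_n^*$ to $N(0,1)$ in either sense is equivalent to
$$V_n\to0\quad\text{and}\quad D_n\to^p0 .$$
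So we assume $V_n\to0$ and compare $D_n$ with $\Lambda_n(p)$ by means of Lemma 4.

*Case $p<2$.* Here $\tau_b+\beta_b=L(\sqrt\lambda)$, and both terms in Lemma 4 are nonpositive. Thus $D_n\to^p0$ if and only if $\Lambda_n(p)\to0$.

*Case $p=2$.* Now $D_n\to^p0$ if and only if $h^{-1/2}\tau_b\to0$. Moreover,
$$h^{-1/2}\tau_b\le\Lambda_n(2)\le h^{-1/2}\tau_b+V_n+\lambda^{-1}E[\xi^4;|\xi|\le\sqrt\lambda],$$
and the last term tends to zero by dominated convergence.

*Case $p>2$.* The definitions give
$$h^{-1/2}(\tau_b+\beta_b)\le\Lambda_n(p)\le h^{-1/2}(\tau_b+2\beta_b)+V_n .\tag{13}$$
The first inequality proves sufficiency. For necessity we must exclude cancellation between the two terms in Lemma 4. We have $kP(|\xi|>b_k)\to0$, $b_k\to\infty$ and $b_k^2=kh_k^{1-1/p}$. Hence ($\mathcal R$) yields
$$\tau_{b_n}\le\sum_{j\ge0}b_{2^{j+1}n}^2P(|\xi|>b_{2^jn})=o(1)\sum_{j\ge0}h_{2^{j+1}n}^{1-1/p}=o(h_n^{1-1/p})=o(\sqrt{h_n}).$$
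So $D_n\to^p0$ forces $\beta_b=o(\sqrt h)$, and (13) gives $\Lambda_n(p)\to0$. $\square$

### Proof of Corollary 1

Integration by parts shows that $P(|\xi|>t)=o(t^{-q})$ is equivalent to $E\min(1,|\xi/t|^s)=o(t^{-q})$ if $0<q<s$. It is also equivalent to $L(t)=o(t^{2-q})$ if $2<q<4$. By monotonicity, the tail condition need only be checked along a sequence $t_n\to\infty$ with $t_{n+1}/t_n\to1$. Note that $b^{q_p}=n$, $\sqrt h=(\sqrt\lambda)^{2-\bar q}$ and $2<\bar q<4$.

Part (iii) follows because $q_p<2p$ for $p>1$. For $p=1$, both of its conditions follow from finite variance.

Next, $h^{-1/2}L(\sqrt\lambda)\to0$ if and only if $P(|\xi|>t)=o(t^{-\bar q})$. This settles $p<2$. For $p=2$, use $\sqrt h=b^{2-q_2}$ in the same way.

For $2<p<\bar q$, the tail condition with index $\bar q$ bounds the second term of $\Lambda_n(p)$ by
$$nb^{-p}E[|\xi|^p;|\xi|>\sqrt\lambda]=o(h^{-1/2}\lambda^{1-\bar q/2})=o(1).$$
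For $p>\bar q$ we have $\bar q<q_p<p$. The second term tends to zero if and only if $P(|\xi|>t)=o(t^{-q_p})$, and then so does the first.

For $p=\bar q$ the second term equals $E[|\xi|^p;\sqrt\lambda<|\xi|\le b]+b^pP(|\xi|>b)$, where $b=(\sqrt\lambda)^{2/(2-\gamma)}\le\lambda$. For large $t$, the interval $(t,t^2]$ is covered by a bounded number of the intervals $(\sqrt{\lambda_n},b_n]$. So the condition in (ii) is necessary. Summing over dyadic intervals shows that it implies $t^pP(|\xi|>t)\to0$, so it is also sufficient. $\square$

### Proof of Corollary 2

For necessity, apply Corollary 1(i) with $\gamma\uparrow1/3$ and $p\to\infty$, so that $q^*(p)\to3$.

For sufficiency, fix $p$ and choose $q$ with $\max\{5/2,\,6p/(2p+1)\}<q<3$. Treating $p\le q$ and $p>q$ separately gives
$$\Lambda_n(p)\le E|\xi|^q\,\big(2h^{-1/2}\lambda^{1-q/2}+nb^{-q}\big).$$
Eventually $h\ge n^{-1/3}$, so the right side is $O(n^{(5-2q)/6}+n^{1-q(2p+1)/(6p)})=o(1)$. $\square$

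### Proof of Theorem 4

Put $u_n=(\kappa n)^{1/q}$ and $k_n=n\lambda^{-q/2}$. In all parts $q<2/(1-\gamma)$, so $k_n\to\infty$ and $u_n/\sqrt\lambda\to\infty$. Take $u=Mu_n$ with $M>0$ fixed. Then $P(\mathcal E_u)\to\exp(-M^{-q})$, and integration of the tail gives
$$d_n\asymp\sqrt h\,k_n^{p/q},\qquad s_n=O(1+d_n),\qquad h^{-1/2}\tau_u\asymp M^{2-q}\sqrt h\,k_n^{2/q}.\tag{14}$$

*Limit laws.* Let $q\le q_p$. Then $\alpha<2$. Also $d_n\to\infty$ if $q<q_p$, and $d_n=\kappa^{1/\alpha}$ if $q=q_p$. For $0<x\le M^p$,
$$nP(\chi_1>xd_n)\to x^{-\alpha}-M^{-q},\qquad\limsup_n\,nE\big[(\chi_1/d_n)^2;\chi_1\le xd_n\big]\le Cx^{2-\alpha}.$$
By Lemma 1, the $w_i$ are bounded and their empirical law tends in probability to the law of $w=f(X_1)\int K^p$. Hence $U_n/d_n$ converges conditionally to the law with log-characteristic function
$$E\int_0^{M^p}(e^{itwx}-1-itwx)\,\alpha x^{-\alpha-1}dx .\tag{15}$$
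After a shift, this law tends to that of $\sigma S_\alpha$ as $M\to\infty$. Letting $M\to\infty$ slowly in (7) proves (ii) and the first assertion of (i). It remains to locate the center in three cases.

*Case $p=2$, $q<q_2$.* Here $1<\alpha<2$, and the law in (15) tends to that of $\sigma S_\alpha$ without a shift. By Lemma 4 and (14), $D_n/d_n=O_p(M^{2-q})+o_p(1)$. So $Z_n^*/d_n$ converges conditionally to $S_\alpha$. A strictly stable law of index $\alpha\in(1,2)$ with no negative jumps gives mass $1/\alpha$ to $(-\infty,0]$ (Bertoin, 1996, Chapter VIII). Thus $P^*(Z_n^*\le x)\to^p2/q$.

*Case $p\ne2$, $p\le q<q^*(p)$.* These inequalities imply $q<\bar q$, so $\sqrt hk_n\to\infty$. We have $h^{-1/2}\beta_u\ge nE\chi_1\ge c\sqrt hk_n$, with an extra factor $\log k_n$ if $p=q$. By (14), this dominates both $s_n$ and $h^{-1/2}\tau_u$. Since $U_n=O_p(s_n)$ and $M$ is arbitrary, Lemmas 3 and 4 give $\mathrm{sgn}(p-2)Z_n^*\to^p\infty$.

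*Case $p>q$, $q<q^*(p)$.* These inequalities imply $q<q_p$, so $d_n\to\infty$ and $\alpha<1$. Put $A_n(M)=D_n-\sum_iw_iE\chi_i$, computed at the level $u=Mu_n$. On $\mathcal E_u$,
$$\hat\sigma Z_n^*=\sum_iw_i\chi_i+A_n(M)+o_p(d_n).\tag{16}$$

Let $0<\eta<M$. On $\mathcal E_{\eta u_n}$, (16) holds at both levels $\eta u_n$ and $Mu_n$, with the same sum. This event is independent of the data, and its probability has a positive limit. Since $A_n(M)$ and $A_n(\eta)$ are functions of the data, it follows that $A_n(M)-A_n(\eta)=o_p(d_n)$.

At the level $u=\eta u_n$, for large $n$,
$$nE\chi_1\le C\eta^{p-q}d_n,\qquad h^{-1/2}\big(\tau_u+\lambda^{-1}E[\xi^4;|\xi|\le\sqrt\lambda]\big)=O(\sqrt hk_n)+o(1)=o(d_n).$$
Lemma 4 gives $A_n(\eta)/d_n=O_p(\eta^{p-q})+o_p(1)$, where the first bound is uniform in $\eta$. Letting $\eta\to0$ shows that $A_n(M)=o_p(d_n)$.

The sum in (16), divided by $d_n$, has the limit (15) with the term $-itwx$ omitted. Letting $M\to\infty$, we find that $Z_n^*/d_n$ converges conditionally to $S_\alpha$, which is almost surely positive. This completes (i) and (iii). $\square$

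## Discussion

We have replaced the exponential moment assumption in the weighted bootstrap CLT by a condition that is necessary as well as sufficient. In the bandwidth range of Liu and Mojirsheibani (2015), three moments always suffice, and no smaller number suffices for all $p$ and all bandwidths. Theorem 3 separates the part of the requirement that is due to the centering $\hat m$. For $p=1$, finite variance alone gives the correct shape.

The results concern a fixed law of the weights, univariate data and the weight function $f_n$. Condition ($\mathcal R$) enters only once, to exclude cancellation in Lemma 4 when $p>2$, and we do not claim necessity for $p>2$ without it. The failures are asymptotic and can develop very slowly near a threshold. In Example 2 with $p=1$, for instance, the displacement of the bootstrap distribution is of order $n^{1/100}$.
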